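# The reliability function of linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression is usually fitted once, on a single dataset, so it matters how often that dataset leads to a bad estimate. We ask how small this probability can be made by any method. We consider Gaussian design and noise, teacher coefficients drawn independently from a bounded distribution, and $P$ predictors and $N$ observations growing at fixed $r=P/N$. We prove that the least possible probability of a squared error above $PD$ decays as $e^{-PE(D)}$, and we compute $E$ from a single-site problem with two order parameters. The formula holds on an interval above the Bayes error whenever the replica equation has a unique, simple solution. It holds at every nontrivial error level once $r$ exceeds an explicit threshold. The optimum is attained by least squares with an explicit separable regularizer, which depends on $D$ and is unique. Ridge, Lasso and the regularizer that is best for typical data all fail exponentially more often.

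*Introduction –* High-dimensional regression is well understood on a typical dataset. The smallest achievable estimation error is given by a formula first obtained with replicas [2] and later proved [3]. Outside a region of first-order transitions it is reached by message passing [4], and by a local minimum of the Thouless–Anderson–Palmer (TAP) free energy [5]. The best convex regularizer has also been studied in detail, including when it reaches this error [6,7].

An experimenter, however, has one dataset, which need not be typical. Bartolucci, Caccioli, Caravelli and Vivo [1] therefore proposed to study the reliability of regression through its rare events. They computed with replicas the large deviations of the minimal training loss, and observed that they depend strongly on the regularizer. This raises a sharper question. How unlikely can a bad estimate be made, and which regularizer, if any, achieves the limit?

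Rigorous work on atypical datasets has mostly concerned fixed estimators. There are exponential concentration bounds for message passing and the Lasso [8], Kac–Rice upper bounds for smooth empirical risks [9], and tail estimates for the risk of ridge and ridgeless regression [10]. For unrestricted coefficients, the minimax quantiles of the error are known [11]. To our knowledge, the best exponent over all estimators has not been determined for any non-Gaussian teacher distribution in the proportional regime.

In this Letter we determine it. The answer is the counterpart for regression of the reliability function of a noisy channel, which is classically known on an interval next to capacity [12].

*Model –* We observe $A=X/\sqrt P$ and
$$y=A\beta+\epsilon ,$$
where $X\in\mathbb R^{N\times P}$ and $\epsilon\in\mathbb R^N$ have independent standard Gaussian entries, and $N/P\to\alpha=1/r$. The $\beta_j$ are drawn independently from a compactly supported law $p$ that is not a point mass. After a translation, the convex hull of its support is $[-K,K]$.

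The error of $w\in\mathbb R^P$ is $d(w)=|w-\beta|^2/P$, and its test error is $1+d(w)$. The object of interest is
$$\mathsf P^*(D)=\inf_{\hat w}\ \mathbb P\big(d(\hat w)\ge D\big),\tag{1}$$
where the infimum runs over all measurable functions $\hat w$ of $(A,y)$.

Let $\mathrm{mmse}(s)$ be the Bayes error in the scalar channel $z=s\beta+\sqrt s\,\xi$, with $\xi$ standard Gaussian. Typical behavior is governed by the replica equation
$$s\,[1+\mathrm{mmse}(s)]=\alpha .\tag{2}$$
We say that **(U)** holds if (2) has exactly one solution $\eta_0$ and this root is simple. The Bayes error is then $D_0=\mathrm{mmse}(\eta_0)$ [3]. Let $m$ and $v$ be the posterior mean and variance in the channel at $s=\eta_0$, and put
$$\kappa=\mathbb Ev^2=-\mathrm{mmse}'(\eta_0),\qquad \lambda=\eta_0^2\kappa/\alpha,\qquad \Sigma=\mathrm{Var}\,[(\beta-m)^2].$$
Under (U) we have $\lambda<1$. The left side of (2) has derivative $1+\mathbb Ev-s\,\mathbb Ev^2$. Hence (U) holds for all $r$ if $p$ is log-concave or $K\le1$, and for all $p$ if $r>K^2$.

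*Summary of results –* For $\gamma\in\mathbb R$ and $|w|\le K$, define the regularizer
$$g_\gamma(w)=\min\Big\{\mathrm{KL}(\nu\|p)+\frac\gamma2\mathrm{Var}(\nu):\ \nu\text{ has mean }w\Big\},\tag{3}$$
and the training loss
$$H_\gamma(w)=\tfrac12|y-Aw|^2+\sum_jg_\gamma(w_j).$$
Let $\nu_w$ be the minimizer in (3) and $v_\gamma(w)$ its variance. The choice $\gamma=\eta_0$ gives the regularizer of the typical theory [6,7]. In general $g_\gamma$ is not convex.

For $\eta>0$, the single-site problem is
$$f(z)=\max_w\Big[zw-\frac\eta2w^2-g_\gamma(w)\Big],\qquad W(\gamma,\eta)=\log\mathbb E\,e^{f(\sqrt\eta\,\xi)} .$$
Let $m(z)$ be the maximizer, and let $\langle\cdot\rangle$ be the average over $z\sim\mathcal N(0,\eta)$ tilted by $e^{f(z)-W}$. With $\Omega(x)=x-\alpha-\alpha\log(x/\alpha)$, the action is
$$\mathcal S(D;\gamma,\eta)=\frac\alpha2\log(1+D)-\frac{\gamma D}2-\frac12\Omega(\eta)-W(\gamma,\eta).\tag{4}$$
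Its saddle-point equations are
$$D=\langle v_\gamma(m)\rangle,\qquad \eta(1+\chi)=\alpha,\qquad\text{where }\chi=\langle f''\rangle .\tag{5}$$

**Theorem 1.** *Assume (U). Equations (5) have a smooth branch of solutions $(\gamma_D,\eta_D)$ equal to $(\eta_0,\eta_0)$ at $D_0$. There is $D_1>D_0$ such that, for $D_0<D<D_1$,*
$$\lim_{P\to\infty}-\frac1P\log\mathsf P^*(D)=E(D):=\mathcal S(D;\gamma_D,\eta_D).\tag{6}$$
*This exponent is attained by a local minimum of $H_{\gamma_D}$, specified in Sec. S6. As $D\downarrow D_0$,*
$$E(D)\sim\frac{(D-D_0)^2}{2V},\qquad V=\frac{\Sigma-2\lambda\kappa}{(1-\lambda)^2}>0 .\tag{7}$$

**Theorem 2.** *Let $r>K^2$. Then (6) holds for every $D\in(D_0,K^2)$, where $(\gamma_D,\eta_D)$ maximizes $\mathcal S(D;\gamma,\eta)$ over $\gamma\le\eta_0$ and $\eta>0$. The loss $H_{\gamma_D}$ is strongly convex, and its minimizer attains the exponent.*

The exponent vanishes for $D\le D_0$, and $\mathsf P^*(D)=0$ for $D>K^2$ (take $\hat w=0$). Theorem 2 therefore covers the whole nontrivial range. For example, it applies to a uniform $\pm1$ teacher at every $r>1$, with
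$$g_\gamma(w)=\tfrac{1+w}2\log(1+w)+\tfrac{1-w}2\log(1-w)+\tfrac\gamma2(1-w^2).$$

**Theorem 3.** *In the setting of either theorem, let $g$ be $C^1$ on an open interval $I\subset(-K,K)$, with $g'\not\equiv g_{\gamma_D}'$ on $I$. Suppose an estimator satisfies $[A^\top(y-A\hat w)]_j=g'(\hat w_j)$ whenever $\hat w_j\in I$. Then*
$$\limsup_{P\to\infty}-\frac1P\log\mathbb P\big(d(\hat w)\ge D\big)<E(D).$$

This covers Ridge and Lasso with any fixed tuning. It also covers every stationary point of $H_{\eta_0}$, since $g_{\eta_0}-g_{\gamma_D}$ is positive in $(-K,K)$ and tends to zero at the endpoints. The most reliable regularizer is thus the one that the typical theory would prescribe for a lower effective signal-to-noise ratio $\gamma_D<\eta_0$, which may even be negative.

*Sketch of the derivation –* To bound all estimators, we construct a law $Q$ for $(\beta,A,y)$ whose log-likelihood ratio is about $PE(D)$ and under which the Bayes error is $D$. This is the principle of the sphere-packing bound [12]; see [13] for its form in estimation.

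The difficulty is to find $Q$. We expose the design one direction at a time, as in Bolthausen's conditioning [14], and tilt each newly exposed vector. The teacher is the resulting estimate plus a centered vector $e$, along which the rest of the design is made unusually weak. We then prove that $e$ cannot be recovered. This step uses a low-entropy decomposition [15], the many-replica idea behind the generalized TAP free energy [16], and Gordon's inequality [17] in the exponential form used by Stojnic [18].

For the matching bound, we count local minima of $H_{\gamma_D}$ jointly with the teacher. We use the Kac–Rice formula for a lifted gradient field, as in [9]; see [19] for related counts of TAP states. The count vanishes at exponential order on a two-dimensional surface of parameters, and this gives the concavity needed to identify its maximum. Complete proofs are in the Supplemental Material.

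*Conclusions and Outlook –* We have found the best possible rate at which a regression can avoid a prescribed error, and shown that it selects a single member of the class of separable regularizers considered in [1].

Our results do not cover unbounded teachers, or the region where (2) has several solutions. For $r\le K^2$ they also leave open large values of $D$. The bound on all estimators persists as long as two explicit stability conditions hold (Proposition 3). It would be interesting to know whether their failure marks a transition like the critical rate of channel coding.

---

# Supplemental Material

Constants $c,C>0$ do not depend on $P$. Scalar functions act on vectors coordinatewise, an overline denotes the average over coordinates, and $\phi_\rho$ is the density of $\mathcal N(0,\rho I)$. We often use
$$\max_{x>-1}\,[\alpha\log(1+x)-sx]=\Omega(s),\quad\text{attained when } s(1+x)=\alpha.\tag{S1}$$
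We use concentration of measure in the following form [20]. If a set of values of $(X,\epsilon,\beta)$ has probability at least $1/4$, its Euclidean $\varepsilon\sqrt P$-neighborhood has probability at least $1-e^{-c(\varepsilon)P}$ for large $P$.

## S1. The single-site problem

Let $\Lambda_\gamma(h)=\log\int e^{h\beta-\gamma\beta^2/2}p(d\beta)$. For $|w|<K$ we have $\nu_w\propto e^{h\beta-\gamma\beta^2/2}p$, where $\Lambda_\gamma'(h)=w$. Thus $g_\gamma(w)=\Lambda_\gamma^*(w)-\gamma w^2/2$. Dropping the index $\gamma$,
$$g'=h-\gamma w,\quad g''=\frac1v-\gamma,\quad \partial_\gamma g=\frac v2,\quad ce^{-2K|h|}\le v\le K^2-w^2,\tag{S2}$$
$$e^{g'(w)(\beta-w)-\gamma(\beta-w)^2/2}\,p(d\beta)=e^{-g(w)}\nu_w(d\beta).\tag{S3}$$
Since $g'\to\pm\infty$ at $\pm K$, local minima of $H_\gamma$ lie in the open cube.

Suppose $\eta>\max(0,\gamma-K^{-2})$. Then $z=g'(m)+\eta m$ and $f'=m$. The function $f''=1/(\eta+g''(m))$ is positive and bounded, and $W$ is smooth. Moreover
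$$\phi_\eta(z)e^{f(z)}=\phi_\eta(g'(m))e^{-g(m)},\qquad W_\gamma=-\tfrac12\langle v\rangle,\qquad W_\eta=\tfrac12\chi,\tag{S4}$$
the last identity by the heat equation. This gives (5).

On the diagonal $\gamma=\eta$ we have $f=\Lambda_\eta$ and $W=0$. There the tilted law of $z$ is that of the scalar channel, $\nu_m$ is the posterior, and $\langle v\rangle=\chi=\mathrm{mmse}(\eta)$.

### The branch through the Bayes point

Assume (U). At fixed $z$,
$$\nu_m\propto \exp\big[z\beta-\tfrac\eta2\beta^2+\tfrac{\eta-\gamma}2(\beta-m)^2\big]\,p .$$
On the diagonal, the variance of $\nu_m$ therefore has $\gamma$-derivative $-\frac12\mathrm{Var}[(\beta-m)^2\mid z]$. By the law of total variance, $W_{\gamma\gamma}=\Sigma/4$ at $(\eta_0,\eta_0)$. Differentiating (S4) along the diagonal gives the other second derivatives. The Hessian of $W+\Omega/2$ is
$$\begin{pmatrix}\Sigma/4&\kappa/2-\Sigma/4\\ \kappa/2-\Sigma/4&\ \Sigma/4-\kappa+\kappa/(2\lambda)\end{pmatrix},\qquad \det=\frac{\kappa}{8\lambda}(\Sigma-2\lambda\kappa).$$

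To see that it is positive definite, put $Y=\xi(m-\beta)-\sqrt{\eta_0}\,v$. Gaussian integration by parts (the second-order Stein identity [21]) gives
$$\mathbb EY=0,\qquad \mathbb EY^2=D_0+\eta_0\kappa,\qquad\mathbb E[Y(m-\beta)^2]=2\sqrt{\eta_0}\,\kappa .$$
Both $\eta_0D_0$ and $\eta_0^2\kappa$ are smaller than $\alpha$. By Cauchy–Schwarz,
$$\Sigma\ge \frac{4\eta_0^2\kappa^2}{\eta_0D_0+\eta_0^2\kappa}>2\lambda\kappa .$$

The implicit function theorem now gives the branch, with $\gamma_D$ strictly decreasing. We have $E(D_0)=0$ by (S1), and
$$E'(D)=\tfrac12\Big[\frac\alpha{1+D}-\gamma_D\Big].\tag{S5}$$
Hence $E'(D_0)=0$, and $E''(D_0)=-\lambda/(2\kappa)+\frac14(\mathrm{Hess}^{-1})_{11}=1/V$. This proves (7), and $E'>0$ just to the right of $D_0$.

### Two stability conditions

Fix a solution of (5). Let $(z_s)_{s\le\eta}$ be Brownian motion tilted by $e^{f(z_\eta)-W}$, and let $f_s(x)=\log\mathbb Ee^{f(x+\sqrt{\eta-s}\,\xi)}$. Then $m_s=f_s'(z_s)$ is a bounded martingale, with
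$$dz_s=m_s\,ds+dB_s,\qquad dm_s=f_s''(z_s)\,dB_s .$$
Put
$$M(s)=\mathbb Ef_s''(z_s)=\chi+\mathbb E(m_\eta-m_s)^2,\qquad\text{so that}\quad M'(s)=-\mathbb Ef_s''(z_s)^2<0 .$$
Given $z=z_\eta$, draw $\beta\sim\nu_{m(z)}$ and set $e=\beta-m(z)$. Let $\tilde M(s)$ be the Bayes error for $e$ given $(z,\sqrt s\,e+\xi)$, and let $\tau=\alpha/(1+D)$. The conditions are
$$\textbf{(C1)}\ \ s[1+M(s)]<\alpha\ \text{ for }s<\eta,\qquad \textbf{(C2)}\ \ (\tau+s)[1+\tilde M(s)]>\alpha\ \text{ for }s>0 .$$

At $D_0$ we have $M(s)=\mathrm{mmse}(s)$ and $\tilde M(s)=\mathrm{mmse}(\eta_0+s)$. Under (U) both conditions then hold, with positive slope at the endpoints $s=\eta$ and $s=0$. Equality holds at these endpoints for every $D$. The functions and their $s$-derivatives are jointly continuous, and (C2) is trivial for $s\ge\alpha$. Both conditions therefore persist for $D$ near $D_0$.

## S2. Gaussian comparison in exponential form

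Gordon's inequality [17] states that, for a deterministic function $\Theta$ and independent standard Gaussians $X,\xi_0,\xi,\zeta$,
$$\inf_w\sup_u\,[u\cdot Xw+|u||w|\xi_0+\Theta(w,u)]$$
stochastically dominates
$$\inf_w\sup_u\,[\,|u|\,\xi\cdot w+|w|\,\zeta\cdot u+\Theta(w,u)] .$$
No convexity is required.

**Lemma 1.** *Let $w$ range over a subset of $[-2K,2K]^P$, let $\Gamma$ be bounded below, let $s>0$, and put*
$$\Psi_s=\mathbb E\exp\sup_w\big[\sqrt s\,\xi\cdot w-\tfrac s2|w|^2-\Gamma(w)\big].$$
*The following bounds hold with $o(P)$ independent of $\Gamma$.*

*(a)* $\displaystyle\int\frac{dy}{(2\pi)^{N/2}}\,\mathbb E\sup_we^{-|y-Aw|^2/2-\Gamma(w)}\le e^{P\Omega(s)/2+o(P)}\,\Psi_s$.

*(b) If $|w|^2\ge Pq$ on the subset, then*
$$\mathbb E\sup_we^{-|Aw|^2/2-\Gamma(w)}\le\exp\Big\{P\max_{x>0}\big[\tfrac s2-x\sqrt{sq}-\tfrac12\Omega(x^2)\big]+o(P)\Big\}\Psi_s .$$

*Proof.* Split the subset into $O(\sqrt P)$ shells $k\le|w|\le k+1$. On each shell use
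$$\tfrac12|y-Aw|^2\ge\max_{|u|^2=Ps}u\cdot(Aw-y)-Ps/2,$$
and apply Gordon's inequality to the decreasing function $e^{-x}$.

The $\xi_0$ term contributes an independent factor of at least $e^{sk^2/2-O(\sqrt P)}$. Dividing by it produces the term $-\frac s2|w|^2$ in $\Psi_s$. The shell therefore contributes at most
$$e^{O(\sqrt P)}\,\Psi_s\ \mathbb E\exp\big[Ps/2-\sqrt{Ps}\,|y-k\zeta/\sqrt P|+\sqrt s\,|\zeta|\big].$$
For (a), translate $y$ and apply Laplace's method to $|y|$. For (b), set $y=0$ and apply it to $x=|\zeta|/\sqrt P$. ∎

## S3. A signal that cannot be recovered

**Lemma 2.** *Assume (C2). Let $(z_j,e_j)_{j\le P}$ be independent copies of $(z,e)$. Given these, let $\tilde A$ have density*
$$(1+|e|^2/P)^{N/2}\exp(-|\tilde Ae|^2/2)\tag{S6}$$
*with respect to the law of $A$. Then $\mathbb E\big|\mathbb E[e\mid z,\tilde A]\big|^2=o(P)$.*

*Proof.* Let $p_j$ be the law of $e_j$ given $z_j$, and let $\mathcal Z\le e^{CP}$ be the integral of (S6) against $\prod p_j$. Then $\mathcal Z$ is the density of $(z,\tilde A)$ with respect to the law $\mathbb P_0$ under which $\tilde A$ is a copy of $A$ independent of $z$.

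Given $e$, the rows of $\tilde A$ are $\mathcal N(0,(PI+ee^\top)^{-1})$. So $\|\tilde A\|\le C$ and $\mathcal Z\ge e^{-CP}$ with probability tending to one.

*Step 1: decomposing the posterior.* Reveal in addition $\lfloor|e|^2\rfloor$ and $\sqrt t\,e+\xi$. Let $\mu$ be the resulting posterior, with mean $\hat e$ and covariance $\mathsf C$, and let $\hat q=|\hat e|^2/P$. By Jensen's inequality it suffices to prove that $\hat q\to0$ in probability.

Since $\frac d{dt}\mathbb E\,\mathrm{tr}\,\mathsf C=-\mathbb E\|\mathsf C\|_F^2$, some $t\le P^{-1/2}$ gives $\mathbb E\|\mathsf C\|_F^2\le CP^{3/2}$. The information revealed is $O(\sqrt P)$. Hence, with probability tending to one:

- $\|\mathsf C\|_F=o(P)$;
- $|e|^2=PD+o(P)$ on the support of $\mu$;
- the relative entropy of $\mu$ from the original posterior is $o(P)$.

The last two facts give
$$\log\mathcal Z=\tfrac N2\log(1+D)-\tfrac12|\tilde A\hat e|^2-\tfrac12\mathrm{tr}\,\tilde A\mathsf C\tilde A^\top-\mathrm{KL}\big(\mu\,\|\textstyle\prod p_j\big)+o(P).\tag{S7}$$

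*Step 2: an upper bound on $\mathcal Z$.* Fix $\gamma'>0$ and a large $\theta$. Let $\Lambda_j,g_j$ be the functions of Sec. S1 built from $p_j$ and $\gamma'$. For $a$ in a grid of mesh $\theta^{-2}$ in $[-2K,2K]^P$, define $h$ and $w$ by
$$w_j=\Lambda_j'(h_j),\qquad h_j=\theta(a_j-w_j).$$
Let $\pi_a$ be the product of the probability measures proportional to $e^{h_jx-\gamma'x^2/2}p_j(dx)$. For the grid point $a$ nearest to $\hat e$,
$$\mathrm{KL}\big(\mu\|\textstyle\prod p_j\big)=\mathrm{KL}(\mu\|\pi_a)+\sum_jg_j(w_j)-\frac{\gamma'}2(PD-|w|^2)+h\cdot(\hat e-w)+o(P),\tag{S8}$$
and $h\cdot(\hat e-w)\ge\theta|\hat e-w|^2-CP/\theta$.

Given $k$ vectors, let $x^1,\dots,x^k$ be their deviations from their barycenter. Put $R_{il}=x^i\cdot x^l/P$ and
$$U=\det(I+R)^{N/2}\exp\Big(-\tfrac12\sum_i|\tilde Ax^i|^2\Big).$$
The mean of $U$ over $\tilde A$ under $\mathbb P_0$ is $1$. Apply Markov's inequality and a union bound over the grid, and recall that $\mathcal Z\le e^{CP}$. With probability tending to one, $\int U\,d\pi_a^{\otimes k}\le e^{C_\theta P}$ for all $a$, where $C_\theta$ does not depend on $k$. The Gibbs inequality gives
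$$k\,\mathrm{KL}(\mu\|\pi_a)\ge\int\log U\,d\mu^{\otimes k}-C_\theta P .$$

By Step 1, $R=(D-\hat q)(I-\mathbf 1\mathbf 1^\top/k)+o(1)$ in $\mu^{\otimes k}$-probability. Also, $\sum_i|\tilde Ax^i|^2$ has mean $(k-1)\,\mathrm{tr}\,\tilde A\mathsf C\tilde A^\top$. Taking $k$ large,
$$\mathrm{KL}(\mu\|\pi_a)+\tfrac12\mathrm{tr}\,\tilde A\mathsf C\tilde A^\top\ge\tfrac N2\log(1+D-\hat q)-P/\theta .$$

Insert this and (S8) into (S7). Since $\log\mathcal Z\ge-CP$ and $g_j\ge0$, we first obtain $|\hat e-w|^2\le CP/\theta$. Replacing $\hat e$ by $w$ in the quadratic term then gives
$$\log\mathcal Z\le-\tfrac12|\tilde Aw|^2-\sum_jg_j(w_j)+P\Big[\tfrac{\gamma'}2(D-\hat q)+\tfrac\alpha2\log\tfrac{1+D}{1+D-\hat q}+\tfrac C{\sqrt\theta}\Big].\tag{S9}$$

*Step 3: a first moment.* Fix $q\in(0,D]$ and a small $\delta$, and set $s=\alpha/(1+D-q)-\tau>0$. Define
$$Y=\exp\Big\{P\Big[\tfrac{\gamma'}2(D-q)+\tfrac\alpha2\log\tfrac{1+D}{1+D-q}+C\delta\Big]\Big\}\sup_{|w|^2\ge P(q-2\delta)}e^{-|\tilde Aw|^2/2-\sum g_j(w_j)} .$$
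If $|\hat q-q|\le\delta$ and $\theta$ is large, (S9) implies $\mathcal Z\le Y$. This event has probability $\mathbb E_0[\mathcal Z\,\mathbf 1_{\mathcal Z\le Y}]\le\mathbb E_0Y$.

Apply Lemma 1(b) given $z$. At $\delta=0$ its maximum is at $x^2=\alpha(1+D-q)/(1+D)$, with value
$$-\tfrac s2(D-q)-\tfrac\alpha2\log\tfrac{1+D}{1+D-q}.$$
Therefore
$$\tfrac1P\log\mathbb E_0Y\le\tfrac{\gamma'-s}2(D-q)+\tilde W(\gamma')+C\delta+o(1),$$
where $e^{\tilde W(\gamma')}$ is the average over $z_j$ of $e^{W(\gamma',s)}$, computed with $p_j$ in place of $p$.

By Sec. S1, $\tilde W(s)=0$ and $\tilde W'(s)=-\tilde M(s)/2$. Condition (C2) says that $\tilde M(s)>D-q$. The bound is thus negative for $\gamma'$ slightly above $s$ and $\delta$ small. Hence $\mathbb P(|\hat q-q|\le\delta)\to0$. Since $\hat q\le D+o(1)$, compactness gives $\hat q\to0$. ∎

## S4. The bound for all estimators

**Proposition 3.** *Let $(\gamma,\eta)$ solve (5), with $\eta>\max(0,\gamma-K^{-2})$, and assume (C1) and (C2). Then, for every $D'<D$,*
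$$\limsup_{P\to\infty}-\tfrac1P\log\mathsf P^*(D')\le\mathcal S(D;\gamma,\eta).$$

*Proof.* By (C1), the sequence $t_0=0$, $t_{k+1}=\alpha/(1+M(t_k))$ increases strictly to $\eta$. Fix a large $n$ and redefine $t_n=\eta$. We write $o_n$ for terms that vanish when $P\to\infty$ and then $n\to\infty$. Put
$$M_k=M(t_k),\quad q_k=\mathbb Em_{t_k}^2,\quad\sigma_k^2=t_k-t_{k-1},\quad x_k=\frac{1+M_k}{1+M_{k-1}},$$
and $\delta_k=q_k-q_{k-1}=M_{k-1}-M_k>0$.

*Step 1: a representation of the model.* Consider a reference measure with the following independent components:

- $\zeta^0\in\mathbb R^N$, with measure $(2\pi)^{-N/2}d\zeta^0$;
- standard Gaussian $\zeta^1,\dots,\zeta^n\in\mathbb R^N$, $\ \xi^1,\dots,\xi^n\in\mathbb R^P$ and $\tilde X\in\mathbb R^{N\times P}$;
- $\beta\sim p^{\otimes P}$.

Starting from $z^0=0$, set
$$m^k=f'_{t_k}(z^k),\qquad z^k=z^{k-1}+\sigma_k^2m^{k-1}+\sigma_k\xi^k .$$
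Let $a^1,a^2,\dots$ be the Gram–Schmidt vectors of $\zeta^0,\zeta^1,\dots$, and let $b^1,b^2,\dots$ be those of the increments $m^k-m^{k-1}$. Let $\Pi_k$ and $\Pi_k'$ project onto the orthogonal complements of the first $k$ vectors of each family. Define
$$X=\sum_{k=1}^n\big[a^k(\Pi'_{k-1}\xi^k)^\top-\Pi_k\zeta^k\,(b^k)^\top\big]+\Pi_n\tilde X\Pi_n',\qquad y=\zeta^0+Am^0 .\tag{S10}$$

The successive terms fill mutually orthogonal blocks that exhaust the matrix space, and each block is determined by earlier variables. So $X$ is standard Gaussian for every $\zeta^0$. Weighting the reference measure by $e^{-|y-A\beta|^2/2}$ therefore gives a probability $\mathbb P$ under which $(\beta,A,y)$ follows our model.

*Step 2: the tilted law.* Define $Q$ as follows.

- The $\zeta^k$ are independent of everything else, with $\zeta^0\sim\mathcal N(0,(1+M_0)I)$ and $\zeta^k\sim\mathcal N(0,x_kI)$ for $k\ge1$.
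- The paths $(z_j^k)_{k\le n}$ are independent copies of $(z_{t_k})_{k\le n}$. This determines the $\xi^k$.
- Given these, $\beta_j\sim\nu_{m_j^n}$ independently.
- Given these, $\tilde A=\tilde X/\sqrt P$ has density (S6), with $e=\beta-m^n$.

Under $Q$, the increments of $m^k$ and the vector $e$ are coordinatewise martingale differences, hence asymptotically orthogonal. Gaussian integration by parts gives $\mathbb E[(z_j^k-z_j^{k-1})m_j^n]=\sigma_k^2(\chi+q_n)$, and so
$$\mathbb E[\xi_j^k(\beta_j-m_j^{k-1})]=\sigma_kM_{k-1}.$$
By (S10) and the law of large numbers, the component of $(y-A\beta)/\sqrt P$ along $a^k$ tends to $\ell_k-\sigma_kM_{k-1}$, where
$$\ell_1^2=\alpha(1+M_0),\qquad\ell_{k+1}^2=\alpha x_k\delta_k .$$
For $k<n$ the recursion for $t_k$ gives $\ell_k=\sigma_k(1+M_{k-1})$, so this component is $\sigma_k$. The component along $a^n$ and the $\zeta^n$ term are $o_n$. Hence
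$$\frac{y-A\beta}{\sqrt P}=\sum_{k<n}\sigma_ka^k-\frac{\Pi_n\tilde Ae}{\sqrt P}+o_n,\qquad\frac{|y-A\beta|^2}P=\eta+\frac{\alpha D}{1+D}+o_n .\tag{S11}$$

*Step 3: its cost.* The log-density of $Q$ with respect to the reference measure, divided by $P$, converges in $Q$-probability to the sum of these terms:

| Variables | Contribution |
|---|---|
| $\zeta^0$ | $-\frac\alpha2-\frac\alpha2\log(1+M_0)$ |
| $\zeta^1,\dots,\zeta^n$ | $\frac\alpha2\sum(x_k-1-\log x_k)=\frac\alpha2\log\frac{1+M_0}{1+\chi}-\frac12\sum t_k\delta_k+o_n$ |
| $\xi^1,\dots,\xi^n$ | $\langle f\rangle-W-\frac12\sum\sigma_k^2q_{k-1}$ |
| $\beta$ | $\langle g_\gamma(m)\rangle-\frac\gamma2D$ |
| $\tilde X$ | $\frac\alpha2\log(1+D)-\frac{\alpha D}{2(1+D)}$ |

Summation by parts gives $\sum(t_k\delta_k+\sigma_k^2q_{k-1})=\eta q_n$. Also
$$\langle f+g_\gamma(m)\rangle=\langle zm\rangle-\tfrac\eta2q_n=\eta\chi+\tfrac\eta2q_n .$$
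Add $|y-A\beta|^2/(2P)$ from (S11) and use $\eta\chi=\alpha-\eta$. The result is
$$\frac1P\log\frac{dQ}{d\mathbb P}=\mathcal S(D;\gamma,\eta)+o_n\quad\text{in }Q\text{-probability}.\tag{S12}$$

*Step 4: every estimator fails under $Q$.* The data are functions of $(\zeta,\xi,\tilde A)$. Given these variables, the mean of $e$ is $\mathbb E[e\mid z^n,\tilde A]$. By Lemma 2, uniformly over functions $\hat w$ of these variables with $|\hat w|\le C\sqrt P$,
$$\mathbb E_Q\,d(\hat w)=D+\mathbb E_Q|\hat w-m^n|^2/P+o(1).\tag{S13}$$
We may project any estimator onto $[-K,K]^P$, so that $d\le4K^2$. Then
$$Q(d(\hat w)\ge D')\ge\frac{D-D'}{4K^2}-o(1).$$
Combine this with (S12) and let $n\to\infty$. ∎

## S5. Counting local minima

Fix $\beta$. The critical points of $H_\gamma$ with nonzero residual $u$ are the zeros of the smooth Gaussian field
$$(w,u)\mapsto\big(A(\beta-w)+\epsilon-u,\ \ A^\top u-g'(w)\big).$$
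Because of the noise, its law at each point with $u\neq0$ is nondegenerate. Its zeros are therefore almost surely nondegenerate, and the Kac–Rice formula applies [22, Theorems 6.2, 6.4 and Proposition 6.5]. This formula says that the intensity of zeros is the density of the field at $0$ times the conditional mean of the absolute Jacobian. Here that Jacobian is $|\det(G+A^\top A)|$, with $G=\mathrm{diag}\,g''(w)$.

Write $e=\beta-w$, $d=|e|^2/P$ and $\rho=|u|^2/P$. Given $A^\top u=g'$, the matrix $A$ is $ug'^\top/|u|^2$ plus $N-1$ independent Gaussian rows spanning the directions orthogonal to $u$. We absorb the noise density $\phi_1(u-Ae)$ into the law of these rows. The intensity of local minima is then
$$\phi_1(u)\,\phi_\rho(g')\,\exp\Big[g'\cdot e-\frac{(g'\cdot e)^2}{2P\rho}\Big](1+d)^{-(N-1)/2}\,\Delta,\tag{S14}$$
where
$$\Delta=\mathbb E\,{\det}_+\mathsf M,\qquad \mathsf M=G+g'g'^\top/|u|^2+B^\top B .$$
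Here $B$ has $N-1$ independent $\mathcal N(0,(PI+ee^\top)^{-1})$ rows, and $\det_+$ is the determinant on positive definite matrices and zero otherwise.

**Lemma 4.** *Suppose that $c\le\eta\le C$ and $|g'|\le C|u|$. Suppose also that the numbers $x_j=1/(\eta+G_{jj})$ satisfy*
$$0<x_j\le C,\qquad\overline{\log^2x}\le C,\qquad\alpha\,\overline{x^2}\le(1-c)(1+\overline x)^2 .$$
*Then, uniformly, $\Delta\le e^{P\Omega(\eta)+o(P)}\det(\eta+G)$.*

*Proof.* We may pass to a subsequence along which $\eta$ converges and the spectral law of $G$ converges to some $\mu_G$. Let $s_k(x)=\int(t+x)^{-k}\mu_G(dt)$.

Perturbations of bounded rank do not affect limiting spectra. By the Marchenko–Pastur theorem [23], the spectral law of $\mathsf M$ therefore converges to a law $\varrho$ such that, for large $x$,
$$\int\frac{\varrho(dt)}{t+\zeta(x)}=s_1(x),\qquad\zeta(x)=x-\frac\alpha{1+s_1(x)} .$$
We have $\zeta'=1-\alpha s_2/(1+s_1)^2$. This is positive at $\eta$ by assumption, and increasing because $s_2^2\le s_1s_3$. The Stieltjes transform thus continues analytically to a neighborhood of $[\zeta(\eta),\infty)$. Hence $t+\zeta(\eta)\ge\delta$ on the support of $\varrho$, for some $\delta>0$.

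Comparing derivatives and behavior at infinity gives, for $x\ge\eta$,
$$\int\log(t+\zeta(x))\,\varrho(dt)=\int\log(t+x)\,\mu_G(dt)+\Omega\Big(\frac\alpha{1+s_1(x)}\Big).$$
Put $a(t)=\max(t+\zeta(\eta),\delta)$ and $\varphi(t)=\log a(t)+t/a(t)-1$. Then $\log t\le\varphi(t)$ for $t>0$, so $\det_+\mathsf M\le e^{\mathrm{tr}\,\varphi(\mathsf M)}$. By the last two displays and (S1),
$$\int\varphi\,d\varrho-\int\log(t+\eta)\,\mu_G(dt)=\alpha\log(1+s_1(\eta))-\eta s_1(\eta)\le\Omega(\eta).$$

Weyl's inequality and the bound on $\overline{\log^2x}$ give uniform integrability, so $P^{-1}\mathbb E\,\mathrm{tr}\,\varphi(\mathsf M)\to\int\varphi\,d\varrho$.

Finally, regard $\mathrm{tr}\,\varphi(\mathsf M)$ as a function of the standard Gaussians underlying $B$. Since $B^\top B\preceq\mathsf M+\eta$, its squared gradient is at most $4P^{-1}\mathrm{tr}[\varphi'(\mathsf M)^2(\mathsf M+\eta)]\le C$. Gaussian concentration gives $\log\mathbb Ee^{\mathrm{tr}\,\varphi}\le\mathbb E\,\mathrm{tr}\,\varphi+C$. ∎

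## S6. Proof of Theorem 1

By Sec. S1, Proposition 3 applies at levels slightly above $D$. Since $E$ is continuous, no estimator has an exponent larger than $E(D)$. It remains to attain this value. The first two steps adapt an argument of [5].

### The estimator

Run Bayes message passing, starting from $s_0=0$ and $w^0_j=\mathbb E\beta_1$:
$$u^k=y-Aw^k+\frac{s_k\,\mathrm{mmse}(s_k)}\alpha u^{k-1},\qquad s_{k+1}=\frac\alpha{1+\mathrm{mmse}(s_k)},$$
$$h^{k+1}=s_{k+1}(w^k+A^\top u^k/\alpha),\qquad w^{k+1}=\Lambda'_{s_{k+1}}(h^{k+1}).$$
By state evolution [4], the empirical law of $(\beta_j,h_j^k)$ converges, with second moments, to that of the scalar channel at $s_k$. Also $u^k\cdot u^l/N\to1+\mathrm{mmse}(s_{\max(k,l)})$.

Under (U), $s_k\uparrow\eta_0$. Letting $P\to\infty$ and then $n\to\infty$, we get
$$d(w^n)\to D_0,\qquad\frac{|y-Aw^n|^2}P\to\eta_0,\qquad\frac{H_{\eta_0}(w^n)}P\to F_0:=\frac{\eta_0}2+\mathbb Eg_{\eta_0}(m).\tag{S15}$$
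The iterates are Lipschitz in $(X,\epsilon,\beta)$ on the set where $\|A\|$ and $|\epsilon|/\sqrt P$ are bounded. For fixed $n$, deviations from the large-$P$ limits thus have probability at most $e^{-cP}$.

For a large fixed $n$, our estimator $\hat w$ minimizes $H_{\gamma_D}$ over the connected component of $\{H_{\gamma_D}\le H_{\gamma_D}(w^n)+1\}$ that contains $w^n$. It is a local minimum of $H_{\gamma_D}$.

### Localization

Let $\rho(w)=|y-Aw|^2/P$. Call $w$ *$\delta$-typical* if
$$d(w),\quad\rho(w),\quad\overline{v_{\eta_0}(w)},\quad\overline{v_{\eta_0}(w)^2}$$
differ by less than $\delta$ from $D_0,\eta_0,D_0,\kappa$ respectively.

**Lemma 5.** *For every small $\delta$ there are $n$ and $c>0$ such that, if $|\gamma_D-\eta_0|\le c$, then $\hat w$ is $\delta$-typical with probability at least $1-e^{-cP}$.*

*Proof.* Treat $\epsilon$ as an extra column of $X$, and use
$$\tfrac12|y-Aw|^2\ge\max_{|u|^2=P\eta_0}u\cdot(y-Aw)-P\eta_0/2 .$$
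Apply Gordon's inequality, dropping $\xi_0$ at the cost of a factor $2$ in probability, and then Cramér's bound. For any $\eta>0$, the minimum of $H_{\eta_0}/P$ over a thin shell $d(w)\approx d$ is at least
$$F(d,\eta)=\sqrt{\eta_0\alpha(1+d)}-\frac{\eta_0}2-\frac{\eta d}2+\mathbb E\min_w\Big[\frac\eta2(w-\beta)^2-\sqrt{\eta_0}\,\xi(w-\beta)+g_{\eta_0}(w)\Big],$$
up to any fixed error and outside an event of exponentially small probability.

At $(D_0,\eta_0)$ we have $F=F_0$ and $\nabla F=0$, while
$$F_{dd}=-\frac\lambda{4\kappa},\qquad F_{d\eta}=-\frac12,\qquad F_{\eta\eta}=-\kappa .$$
Choosing $\eta=\eta_0-(d-D_0)/(2\kappa)$ gives
$$F=F_0+\frac{1-\lambda}{8\kappa}(d-D_0)^2+o\big((d-D_0)^2\big).$$
Cover $|d-D_0|\le\delta$ by finitely many shells. Every $w$ in this range with $H_{\eta_0}(w)\le P(F_0+\varepsilon)$ then has $|d(w)-D_0|\le C\sqrt\varepsilon$.

Let $\mathcal O$ be one of the other three observables and $\mathcal O_0$ its target value. Repeat the bound for $H_{\eta_0}+\vartheta P\mathcal O$, with $\eta=\eta_0$. For $\mathcal O=\rho$, the term $-\eta_0/2$ becomes $-\eta_0/(2+4\vartheta)$. Otherwise $g_{\eta_0}$ is perturbed by $\vartheta$ times a bounded continuous function. In each case $F$ changes by $\vartheta\mathcal O_0+o(\vartheta)$. The same points $w$ therefore satisfy
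$$\vartheta(\mathcal O(w)-\mathcal O_0)\ge o(\vartheta)-C\sqrt\varepsilon .$$
Taking $\vartheta$ small of either sign, and then $\varepsilon$ small, shows that they are $\delta$-typical.

By (S2), $|H_{\gamma_D}-H_{\eta_0}|\le PK^2|\gamma_D-\eta_0|/2$. By (S15), for $n$ large and $\gamma_D$ close to $\eta_0$, the whole component that defines $\hat w$ satisfies $H_{\eta_0}\le P(F_0+\varepsilon)$. It contains a point with $|d-D_0|<\delta$ and cannot meet $|d-D_0|=\delta$. All its points are therefore $\delta$-typical. ∎

### The exponent of the count

Take $\gamma=\gamma_D$. We may assume $\|A\|\le C$, which fails with probability $e^{-cP}$. A critical point then has $|g'|\le C|u|$.

By (S2), $1/(\eta+g_\gamma''(w))$ is jointly continuous for $|w|\le K$ and $(\gamma,\eta)$ near $(\eta_0,\eta_0)$. At that point it equals $v_{\eta_0}(w)$. Since $\alpha\kappa=\lambda(1+D_0)^2$, Lemma 4 applies to $\delta$-typical points for all $\eta$ near $\eta_0$. Its logarithmic hypothesis follows from the lower bound on $v$ in (S2).

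In (S14) use
$$-\frac{(g'\cdot e)^2}{2P\rho}\le\frac{P\theta^2\rho}2-\theta\,g'\cdot e,$$
insert $1=\exp[\gamma'(Pd-|e|^2)/2]$, and integrate over $u$, $w$ and $\beta$. The mean number of such local minima with $(\rho,d)$ in a cell of side $1/P$ is at most $e^{P\mathcal K+o(P)}$, where
$$\begin{aligned}\mathcal K(\rho,d;\eta,\theta,\gamma')={}&-\tfrac12\Omega(\rho)+\Omega(\eta)-\tfrac\alpha2\log(1+d)+\tfrac12\theta^2\rho+\tfrac12\gamma'd\\&+\log\int p(d\beta)\int dw\,(\eta+g'')\,\phi_\rho(g')\,e^{(1-\theta)g'(w)(\beta-w)-\gamma'(\beta-w)^2/2}.\end{aligned}$$
We may choose $(\eta,\theta,\gamma')$ near $(\eta_0,0,\eta_0)$ separately in each cell. Changing variables from $w$ to $h$ shows that $\mathcal K$ is smooth in its five arguments and in $\gamma$.

Consider the point $\mathbf x_D=(\eta_D,D;\eta_D,0,\gamma_D)$. By (S3) and (S4),
$$\mathcal K(\eta,d;\eta,0,\gamma)=-\mathcal S(d;\gamma,\eta).$$
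At $\mathbf x_D$, equations (5) give $\partial_\eta\mathcal K=\partial_{\gamma'}\mathcal K=0$. Also $\partial_\theta\mathcal K=0$, because $\nu_w$ has mean $w$. The last display then gives, at $\mathbf x_D$,
$$\mathcal K=-E(D),\qquad\partial_\rho\mathcal K=0,\qquad\partial_d\mathcal K=-E'(D).\tag{S16}$$

### Concavity

Set $\gamma=\eta_0$. Consider the surface through $\mathbf x_{D_0}$, parametrized by $(d,\eta)$, on which
$$\gamma'=\frac\alpha{1+d},\qquad\rho=\frac{\eta^2}{\gamma'},\qquad1-\theta=\frac\eta\rho .$$
On it, the substitution $Y=w+g'(w)/\eta$ turns the integrand into the law of $Y=\beta+\xi/\sqrt{\gamma'}$, so the integral is $1$. The remaining terms cancel. Thus $\mathcal K\equiv0$ on the surface.

The gradient of $\mathcal K$ vanishes at $\mathbf x_{D_0}$. Its Hessian $\mathsf H$ there must therefore satisfy $\mathbf x^\top\mathsf H\mathbf x=0$ on the tangent plane $\mathcal T$.

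We claim that $\mathsf H$ is injective on $\mathcal T$. On the surface,
$$2\partial_{\gamma'}\mathcal K=d-\mathbb E(\beta-w)^2,\qquad\eta\,\partial_\eta\mathcal K=\eta-\alpha+\gamma'\,\mathbb E[(Y-\beta)w],$$
the second by Gaussian integration by parts. At $\mathbf x_{D_0}$ we have $w=\mathbb E[\beta\mid Y]$, so changing the function $w(Y)$ has no first-order effect on the error. The first expression therefore has derivative $0$ in $\eta$ and $1-\lambda>0$ in $d$. Since $\partial_\eta w=(Y-w)v$, the second has derivative $1+\eta_0\mathbb E[(Y-w)^2v]>0$ in $\eta$. This proves the claim.

For $\mathbf x\in\mathcal T$ and small $\varepsilon>0$, we now have
$$(\mathbf x-\varepsilon\mathsf H\mathbf x)^\top\mathsf H(\mathbf x-\varepsilon\mathsf H\mathbf x)=-2\varepsilon|\mathsf H\mathbf x|^2+O(\varepsilon^2|\mathbf x|^2).$$
So $\mathsf H$ is negative definite on the plane $\mathcal T'=(I-\varepsilon\mathsf H)\mathcal T$. Like $\mathcal T$, this plane projects bijectively onto the coordinates $(\rho,d)$. By continuity, $\mathcal K$ is concave along $\mathcal T'$ in a fixed ball around $\mathbf x_{D_0}$, for all $\gamma$ near $\eta_0$.

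Choose $\delta$ small, and in each cell choose the free parameters so that the point lies on $\mathbf x_D+\mathcal T'$. For $d\ge D$, concavity and (S16) give
$$\mathcal K\le-E(D)-E'(D)(d-D)\le-E(D).$$
Summing over cells and using Lemma 5,
$$\mathbb P(d(\hat w)\ge D)\le e^{-PE(D)+o(P)}+e^{-cP},$$
with $c$ independent of $D$ near $D_0$. It remains to take $D_1$ so close to $D_0$ that $E<c$ on $(D_0,D_1)$. ∎

## S7. Proof of Theorem 2

Now $\alpha K^2<1$. For $\gamma\le\eta_0$ we have $g_\gamma''\ge K^{-2}-\alpha>0$, and hence $\eta\chi\le1$.

### The saddle point

By (S4), $e^W\chi=\int\phi_\eta(g')e^{-g}dw$. Differentiating,
$$\partial_\eta(\eta\chi)=\tfrac12\chi(1-\eta\chi)+\frac{\langle f''g'^2\rangle}{2\eta}\ge0 .$$
So $\eta(1+\chi)=\alpha$ has a unique root $\eta(\gamma)$, and this root maximizes $\mathcal S$ in $\eta$. Call the maximum $J_\gamma(D)$. It is concave in $D$.

Evaluating on the diagonal shows that $\eta(\eta_0)=\eta_0$, and that $\eta(\gamma)>\gamma$ for $\gamma<\eta_0$. By (S1),
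$$J_{\eta_0}\le0,\qquad J_\gamma(\alpha/\gamma-1)>\mathcal S(\alpha/\gamma-1;\gamma,\gamma)=0\quad(0<\gamma<\eta_0).\tag{S17}$$

Let $D_0<D<K^2$. Choose a centered law $\nu$ with variance above $D$ and $\mathrm{KL}(\nu\|p)<\infty$. Since $W\ge-g_\gamma(0)$, using $\nu$ in (3) shows that $J_\gamma(D)\to-\infty$ as $\gamma\to-\infty$, locally uniformly in $D$.

Hence $E(D)=\max_{\gamma\le\eta_0}J_\gamma(D)$ is positive and is attained at some $\gamma_D<\eta_0$, where (5) holds. The function $E$ is continuous, because $E-\frac\alpha2\log(1+D)$ is convex. We also record that $\eta f''\ge\gamma v$ when $\eta>\gamma$, so that
$$\alpha=\eta_D(1+\chi)>\gamma_D(1+D).\tag{S18}$$

### The bound for all estimators

The law of $z_\eta$ is log-concave, and so is that of $z_s$ by Prékopa's theorem. Thus $0\le f_s''\le1/s$, and
$$\big(s[1+M(s)]\big)'=1+\mathbb E[f_s''(1-sf_s'')]\ge1 .$$
This proves (C1).

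Conditional variances of $e$ are at most $K^2$, so $-\tilde M'\le K^2\tilde M$. Hence $(\tau+s)(1+\tilde M)$ increases strictly while $\tau+s\le\alpha$, which proves (C2). Proposition 3 and the continuity of $E$ bound every exponent by $E(D)$.

### Attainment

Let $d_\gamma$ be the error of the minimizer of $H_\gamma$. In (S14), drop the negative square.

For $\mathsf M\succ0$ we have $\det(\mathsf M+aa^\top)=(1+a^\top\mathsf M^{-1}a)\det\mathsf M$. Since $G\succ0$, enlarging the row covariances of $B$ to $I/P$, one row at a time, can only increase $\Delta$. Integrating over $\beta$ with (S3), we find
$$\mathbb E\big[e^{-\gamma Pd_\gamma/2}(1+d_\gamma)^{(N-1)/2}\big]\le\mathbb E\int du\,\phi_1(u)\det(I+AG^{-1}A^\top)\,e^{-\sum_jg(w_j)},$$
where $w=(g')^{-1}(A^\top u)$.

The determinant is the Jacobian of the bijection $u\mapsto y=u+Aw$. The right side therefore equals $(2\pi)^{-N/2}\int dy\ \mathbb E\,e^{-\min H_\gamma}$. Lemma 1(a) with $s=\eta(\gamma)$ gives, locally uniformly in $\gamma$ and $x$,
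$$\mathbb P(|d_\gamma-x|\le\varepsilon)\le e^{-P[J_\gamma(x)-C\varepsilon-o(1)]}.\tag{S19}$$
If $\gamma_D\le0$, then $J_{\gamma_D}$ is increasing, and summing (S19) over windows $x\ge D$ finishes the proof.

Let $\gamma_D>0$. We first show that the typical error is below $D$. By strong convexity, $d_\gamma$ has local Lipschitz constant at most
$$CP^{-1/2}\big(1+\|A\|^2+|\epsilon|/\sqrt P\big)$$
in $(X,\epsilon,\beta)$. So it concentrates around its mean, uniformly for $0\le\gamma\le\gamma_D$.

This mean is continuous in $\gamma$, and lies below $\alpha/\gamma-1$ for small $\gamma$. For large $P$, (S17) and (S19) forbid it from crossing $\alpha/\gamma-1$ on $(0,\gamma_D]$. By (S19), the mean of $d_{\gamma_D}$ also cannot accumulate in the open interval $\{J_{\gamma_D}>0\}$, which contains both $D$ and $\alpha/\gamma_D-1$. Therefore $\mathbb P(d_{\gamma_D}\le D-\varepsilon)\to1$ for small $\varepsilon$.

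Let $\varphi$ rise linearly from $0$ at $D-\varepsilon$ to $1$ at $D$, and be constant elsewhere. Use the Gaussian Poincaré inequality in $(X,\epsilon)$ and the Efron–Stein inequality in $\beta$. For any $L$, truncating $\|A\|$ and $|\epsilon|/\sqrt P$ at a large constant gives
$$\mathbb P(d_{\gamma_D}\le D-\varepsilon)\,\mathbb P(d_{\gamma_D}\ge D)\le\mathrm{Var}\,\varphi(d_{\gamma_D})\le C_{\varepsilon,L}\,P\big[\mathbb P(|d_{\gamma_D}-D|\le2\varepsilon)+e^{-LP}\big].$$
Take $L>E(D)$, apply (S19), and let $\varepsilon\to0$. ∎

## S8. Proof of Theorem 3

We first show that, under the law $Q$ of Sec. S4, $m^n$ is almost a critical point of $H_\gamma$. By (S12) and the Gaussian tail of $\|A\|$, we have $Q(\|A\|\le C)\to1$ with $C$ independent of $n$.

The computation leading to (S11), with $e$ omitted, gives
$$(y-Am^n)/\sqrt P=\sum_{k<n}\sigma_ka^k+o_n .$$
By (S10), for $k<n$,
$$\sigma_kX^\top a^k=\sigma_k\xi^k-t_{k-1}(m^{k-1}-m^{k-2})+o(\sqrt P),$$
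where the second term is absent for $k=1$. The sum over $k$ telescopes to $z^{n-1}-t_{n-1}m^{n-2}$. Since $z^n-\eta m^n=g_\gamma'(m^n)$,
$$A^\top(y-Am^n)=g_\gamma'(m^n)+o_n\sqrt P .\tag{S20}$$

The function $E$ is strictly increasing. In Theorem 1 this was shown in Sec. S1. In Theorem 2, $E$ is nondecreasing by (6), and its right derivative is positive by (S18).

Take levels $D'\uparrow D$ whose saddle points converge, and for the moment let $(\gamma_D,\eta_D)$ denote their limit. The tilted law of $m$ has a positive density on $(-K,K)$. We can therefore choose a smooth $\varphi$, compactly supported in $I$, with
$$\langle(g_{\gamma_D}'-g')(m)\,\varphi(m)\rangle\ne0 .$$
The function
$$\Theta(w)=\frac1P\,\varphi(w)\cdot\big[A^\top(y-Aw)-g'(w)\big]$$
vanishes at $\hat w$, and is uniformly continuous near $m^n$ in the norm $|w|/\sqrt P$.

Build $Q$ at level $D'$. By (S20), $\Theta(m^n)$ stays away from zero. Hence $|\hat w-m^n|^2\ge cP$ with $Q$-probability tending to one, where $c$ is small and does not depend on large $n$ or on $D'$ close to $D$.

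Project $\hat w$ onto the ball of radius $2K\sqrt P$ around $m^n$. This ball contains $\beta$, so the error can only decrease. By (S13), the mean error of the projection is at least $D'+c-o(1)$. For $D'>D-c$ it follows that $Q(d(\hat w)\ge D)$ is bounded away from zero. By (S12), the exponent of $\hat w$ is at most $E(D')<E(D)$.

Finally, in Theorem 2 every maximizer of $\mathcal S(D;\cdot,\cdot)$ attains $E(D)$. Applying what we have just proved to its regularizer shows that it coincides with the limit used above. The maximizer is thus unique. ∎

## S9. Consistency checks

For a uniform $\pm1$ teacher and $r>1$, we have $W\ge-\gamma/2$, and $W+\gamma/2\to0$ as $\gamma\to-\infty$. Hence $E(D)\to\frac\alpha2\log2$ as $D\uparrow1$. This is the exponent for confusing $\beta$ with $-\beta$, whose Bhattacharyya coefficient is $\mathbb Ee^{-|A\beta|^2/2}=2^{-N/2}$.

A Gaussian teacher of variance $\sigma^2$ lies outside our hypotheses, but the formulas can still be evaluated. Every $g_\gamma$ is the Ridge penalty $w^2/(2\sigma^2)$ up to a constant, and (7) gives $V=2D_0^2/(1-\lambda)$. Directly, the Ridge error given $X$ is Gaussian with covariance $\mathsf C=(\sigma^{-2}+A^\top A)^{-1}$. Its squared norm has conditional variance $2\,\mathrm{tr}\,\mathsf C^2$, and the Marchenko–Pastur equation gives $2\,\mathrm{tr}\,\mathsf C^2/P\to2D_0^2/(1-\lambda)$, in agreement.
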